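\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Wishart eigenvalues outside the bulk,\\
for every covariance and sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\sim W_N(n,\Sigma)$, and define the bulk as the support of the
Mar\v{c}enko--Pastur law attached to $n$, $N$ and $\Sigma$. For complex
data, the mean number of eigenvalues above the bulk is at most
$1/(6\sqrt3\pi)\approx0.031$, whatever $n$, $N$ and $\Sigma$ may be. The
same is true below the bulk, and the constant is best possible. A gap
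between two components of the bulk, however narrow, holds on average at
most $1/(4\pi)$ eigenvalues, and the exact separation theorem of Bai and
Silverstein holds with an explicit error probability that has no
dimensional prefactor. The proofs express the mean count through a
Green's function and apply the Schwarz lemma. For real data, the mean
number above the bulk is below one for every $\Sigma$, and for
$\Sigma=I$ it never exceeds its limit $0.170$.
\end{abstract}

\section{Introduction}

This paper bounds the number of sample eigenvalues that fall outside the
bulk, at finite sample size and with no regularity assumption on the
population covariance. These are the eigenvalues that a shrinkage rule or
a rank estimate treats as signal, a point taken up in
Section~\ref{sec:appl}.

Let $X$ be an $N\times n$ matrix whose columns are independent, centered,
real or circular complex Gaussian vectors with covariance $\Sigma>0$. Let
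$y_1\ge\dots\ge y_{n\wedge N}$ be the nonzero eigenvalues of
$A=XX^*\sim W_N(n,\Sigma)$, and put
\[
  T(x)=\#\{i:y_i>x\}.
\]
The \emph{bulk} is the support, scaled by $n$, of the
Mar\v{c}enko--Pastur law with ratio $N/n$ and the population spectrum of
$\Sigma$. It is a finite union of intervals. We write $\mu$ for its upper
edge, so that $\mu=(\sqrt n+\sqrt N)^2$ when $\Sigma=I$.

\citet{J18} found the limiting mean number of eigenvalues above the bulk
for the Gaussian unitary ensemble (GUE) and for real white Wishart
matrices. In terms of
\[
  K_A(s,s)=\int_s^\infty\Ai^2,\qquad
  K_1(s,s)=K_A(s,s)+\tfrac12\Ai(s)\Big[1-\int_s^\infty\Ai\Big],
\]
the two limits are
\begin{equation}\label{eq:limits}
  \int_0^\infty K_A(s,s)\,ds=\frac1{6\sqrt3\pi},\qquad
  \int_0^\infty K_1(s,s)\,ds=\frac1{6\sqrt3\pi}+\frac5{36}.
\end{equation}
In his Table~1 the GUE means increase with $N$. This suggests that the
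limits are also upper bounds, and raises the question of how many
eigenvalues can leave the bulk in the worst case over $\Sigma$.

For general $\Sigma$, \citet{BS98,BS99} proved that intervals at a fixed
relative distance from the bulk are eventually empty, and have the
predicted number of eigenvalues on each side. The second property is
called exact separation. Tracy--Widom limits at the edges were obtained
by \citet{EK07}, \citet{On08}, \citet{HHN16}, \citet{LS16}, \citet{KY17}
and \citet{FJ22}. These results are asymptotic, and their regularity
conditions exclude nearly critical spikes and nearly closed gaps.

Among finite-sample results, \citet{DS01} and \citet{LR10} treat the
white case; see also \citet{Ba26} for $\beta$-ensembles. For arbitrary
$\Sigma$, \citet{KL17} bound the norm error up to constant factors, and
\citet{BBvH23} locate the whole spectrum up to an error larger than the
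Tracy--Widom scale. For complex white data, \citet{EJS20} bound
$\Pr(y_1>x)$ by $e^{-J}$, with $J$ as in \eqref{eq:J} below, and note that
the underlying identity extends to inhomogeneous parameters. That bound
equals one at the edge. We know of no earlier bound on the mean number of
eigenvalues outside the bulk that is uniform in $\Sigma$.

Our main result, Theorem~\ref{thm:complex}, gives such bounds in every
gap for complex data. The first constant in \eqref{eq:limits} turns out
to be the exact supremum over all $n$, $N$ and $\Sigma$. The reason is
that the change of variables which reduces the problem to the Airy case
maps the upper half-plane into itself, and so can only increase a Green's
function. For real data, Theorem~\ref{thm:real} treats the upper edge. Its
constant is sharp when $\Sigma=I$; we do not find the sharp real constant
for other $\Sigma$.

\section{The complex Wishart case}

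Let $p_1\le\dots\le p_N$ be the eigenvalues of $\Sigma^{-1}$, set $p_0=0$
and $p_{N+1}=\infty$, and define
\[
  h(z)=\frac nz+\sum_{j=1}^N\frac1{p_j-z}.
\]
A \emph{gap} is a component of the complement of the bulk in
$(0,\infty)$. By \citet{SC95}, a point $x>0$ lies in a gap exactly when
there is a real $a$ with
\[
  h(a)=x,\qquad h'(a)<0 .
\]
This $a$ is unique and continuous in $x$, and $\mu=\min_{0<z<p_1}h(z)$.
The number of eigenvalues above $x$ predicted by exact separation is
\[
  k=\#\{j:p_j<a\}\ \text{ if }a>0,\qquad k=n\ \text{ if }a<0 .
\]
It is constant on each gap. If $a>0$, then $h'(a)<0$ gives
$n/a^2>k/a^2$, so $k<n$. If $a<0$, then $h(a)>0$ gives $n<N$. The gap is
\emph{outer} if $k=0$ (above the bulk) or $k=n\wedge N$ (below it), and
\emph{inner} otherwise.

Let $b_-<a<b_+$ be the neighboring solutions of $h=x$ in the component of
$\R\setminus\{0,p_1,\dots,p_N\}$ that contains $a$. The limits of $h$ at
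the ends of that component show that $b_+$ exists if $k<n\wedge N$ and
that $b_-$ exists if $k>0$. In these cases put
\begin{equation}\label{eq:J}
  J_\pm=\int_a^{b_\pm}\big(x-h(z)\big)\,dz>0 .
\end{equation}
In an outer gap just one of the two is defined. Call it $J$, and set
\[
  t=t(x)=(3J/4)^{2/3}.
\]

\begin{thm}\label{thm:complex}
Let the data be complex, and let $n,N\ge1$ and $\Sigma>0$ be arbitrary.

\noindent(a) If $x$ lies in an outer gap, then
\begin{equation}\label{eq:outer}
  \E\,|T(x)-k|\le\int_{t(x)}^\infty K_A(s,s)\,ds .
\end{equation}
The mean number of eigenvalues in an outer gap is at most
$1/(6\sqrt3\pi)$.

\noindent(b) If $x$ lies in an inner gap, then
\begin{equation}\label{eq:inner}
  \Pr\big(T(x)\ne k\big)\le\E\big(T(x)-k\big)^2
  \le\tfrac1{10}\big(e^{-J_+}+e^{-J_-}\big).
\end{equation}
The mean number of eigenvalues in an inner gap is at most $1/(4\pi)$.

\noindent(c) The mean number of eigenvalues above the bulk is at most its
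value for $W_{N'}(n',I)$, whenever $n'\ge n$ and $N'\ge N$.
\end{thm}

\textit{Remarks.}
1. Fix $N$, take $\Sigma=I$ and let $n\to\infty$. Then
$(A-nI)/\sqrt{nN}$ converges in law to GUE$(N)$, and the rescaled edges
tend to $\pm2$. By (c), the mean number of GUE eigenvalues above $2$ is
nondecreasing in $N$. Its limit is given by \eqref{eq:limits}, so the
constant in (a) cannot be lowered at either outer edge.

2. If the bulk has $m$ components, the mean number of nonzero eigenvalues
outside it is less than $m/(4\pi)$. Any given inner gap is entirely
empty, with exactly $k$ eigenvalues above it, with probability at least
$1-1/5-1/(4\pi)>0.72$.

3. Part (a) bounds all tail sums: for nondecreasing $\phi\ge0$,
\[
  \E\sum_{y_i>\mu}\phi\big(t(y_i)\big)\le\int_0^\infty\phi(s)K_A(s,s)\,ds .
\]
To pass to the usual scale, let $h(z_*)=\mu$ with $0<z_*<p_1$, and put
$\sigma^3=h''(z_*)/2=nz_*^{-3}+\sum_j(p_j-z_*)^{-3}$. All poles of $h$ are
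at distance at least $1/\sigma$ from $z_*$. So for $|u|<1/\sigma$ the even
part of $h(z_*+u)-\mu$ is at most $\sigma^3u^2/(1-\sigma^2u^2)$.
Integrating $x-h$ over $\sigma^2u^2\le s/(1+s)$ gives
$t(\mu+\sigma s)\ge s(1+s)^{-1/3}$. Hence
$\E\sum_i(y_i-\mu)_+^q\le C_q\sigma^q$, with $C_q$ depending on $q$ alone.

\bigskip

The proof needs two lemmas. Fix $x$ in a gap. On the upper half-plane
$\HH$ define, with principal logarithms,
\[
  f(z)=n\log z-\sum_j\log(p_j-z)-xz,\qquad F(z)=f(z)-f(a).
\]
Values at real points are limits from $\HH$. Then $f'=h-x$, and $e^f$ is
meromorphic in the plane and real on $\R$. The boundary value of $\Im f$
is $n\pi$ on $(-\infty,0)$ and $j\pi$ on $(p_j,p_{j+1})$. Thus
$\Im f(a)=k\pi$ and $F(b_\pm)=-J_\pm$. We first describe the paths of
steepest descent globally. Related contours are constructed by
\citet{HHN16} for asymptotic purposes.

\begin{lem}\label{lem:arcs}
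The set $L=\{z\in\HH:F(z)\in\R\}$ is a disjoint union of analytic arcs,
one starting at $a$ and one at each of $b_\pm$ that is defined. The
function $F$ increases along the first and decreases along the others.
Their far ends are as follows, where $p^*\in[p_n,p_{n+1}]$, and
$\pm\infty$ are approached within a horizontal strip.
\[
\begin{array}{cc|ccc}
\text{position of }a & k & \text{from }a & \text{from }b_- & \text{from }b_+\\ \hline
(0,p_1) & 0 & -\infty & & +\infty\\
(p_k,p_{k+1}) & 0<k<n\wedge N & -\infty & 0 & +\infty\\
(p_N,\infty) & N<n & -\infty & 0 & \\
(-\infty,0) & n<N & p^* & +\infty &
\end{array}
\]
\end{lem}

\begin{proof}
If there are $d$ distinct $p_j$, then $h-x$ has $d+1$ zeros. Between
consecutive $p_j$ it passes from $-\infty$ to $+\infty$, which accounts
for $d-1$ of them. In each row of the table, $a$ and $b_\pm$ account for
two more. So all zeros of $f'$ are real and simple. Each component of $L$
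is therefore an analytic arc on which $F$ is strictly monotone, and whose
two ends leave every compact subset of $\HH$. Call an end lower or upper
according to the direction of $F$.

Since $\Im f<(n+N)\pi-x\Im z$, the set $L$ lies in a horizontal strip. It
approaches the boundary only in the following finitely many ways.

(i) At a real point where $f$ is regular, we need $\Im f=k\pi$ and
$f'=0$. Exactly one arc ends at such a point. The end is lower if $f''<0$
and upper if $f''>0$.

(ii) Near a pole of $f'$, the function $f$ is a constant plus a real
multiple of the logarithm of a local coordinate that is real on $\R$. One
arc ends there if $k\pi$ is strictly between the two adjacent boundary
values of $\Im f$, and none otherwise. The end is lower at $0$ and upper
at $p_j$.

(iii) For large $|\Re z|$ we have $\Re f'<0$, so $\Im f$ decreases
strictly to $-\infty$ along each vertical half-line. Hence there is one
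upper end at $-\infty$ if $k<n$, one lower end at $+\infty$ if $k<N$, and
no other end at infinity.

This gives exactly the ends in the table. In the last row, $p^*$ is the
zero of $f'$ in $(p_n,p_{n+1})$, or the pole $p_n$ if $p_n=p_{n+1}$. The
lower end $a$ cannot be joined to $b_\pm$, since $F(b_\pm)<F(a)$. This
fixes the pairing in the outer cases. In the inner case, the arc from $a$
to $-\infty$ separates $\{0,b_-\}$ from $\{b_+,+\infty\}$, which fixes the
rest.
\end{proof}

Parametrize the arcs from $a$ and $b_\pm$ as $w(s)$ and $z_\pm(s)$,
$s\ge0$, where
\[
  F(w(s))=s,\qquad F(z_\pm(s))=-J_\pm-s .
\]
If $w$ reaches $p^*$ at a finite $s$, it stays there. Adjoining mirror
images gives contours $\Gamma_0$ and $\Gamma_\pm$, closed possibly through
infinity, which we orient counterclockwise. Let
\[
  G(z,w)=\log\Big|\frac{z-\bar w}{z-w}\Big|
\]
be the Green's function of $\HH$. It equals $\log\coth(\rho/2)$, where
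$\rho$ is the hyperbolic distance from $z$ to $w$. By the Schwarz--Pick
lemma, a holomorphic map $\zeta:\HH\to\HH$ does not increase $\rho$, so
\begin{equation}\label{eq:SP}
  G(z,w)\le G(\zeta(z),\zeta(w)).
\end{equation}
Throughout, $S$ and $S'$ are independent standard exponential variables.

\begin{lem}\label{lem:mean}
We have $\E\,T(x)=k+M_+-M_-$, where
\[
  M_\pm=\frac{e^{-J_\pm}}{2\pi^2}\,\E\,G\big(z_\pm(S),w(S')\big),
\]
and $M_\pm=0$ if $b_\pm$ is not defined.
\end{lem}

\begin{proof}
By \citet[Proposition 1]{On08}, which extends a formula of \citet{BBP05}
to all $n$ and $N$, the $y_i$ form a determinantal process with kernel
\begin{equation}\label{eq:kernel}
  K(y,y')=\frac1{(2\pi i)^2}\oint_\Gamma dz\oint_{C_0}dw\,
  \frac{e^{-yz+y'w}}{w-z}\Big(\frac zw\Big)^n\prod_j\frac{p_j-w}{p_j-z}.
\end{equation}
Here $C_0$ is a small circle about $0$, and $\Gamma$ lies to its right and
encloses all the $p_j$. Both are counterclockwise. Integration over
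$y=y'>x$ gives
\begin{equation}\label{eq:trace}
  \E\,T(x)=\frac1{4\pi^2}\oint_\Gamma\oint_{C_0}
  \frac{e^{f(z)-f(w)}}{(z-w)^2}\,dw\,dz .
\end{equation}

If $a>0$, split $\Gamma$ into a loop about $p_1,\dots,p_k$ and a loop about
the other $p_j$, and expand $C_0$ across the first loop. The residue at
$w=z$ contributes $-(2\pi i)^{-1}\oint f'=k$. If $a<0$, expand $\Gamma$
across $C_0$. The residue at $z=w$ contributes
$(2\pi i)^{-1}\oint_{C_0}f'=n=k$.

Now $e^f$ is regular at $0$ and $e^{-f}$ is regular at the $p_j$. They
decay exponentially at the right and left ends of a horizontal strip,
respectively. By Lemma~\ref{lem:arcs}, the contours can be moved onto
$\Gamma_\pm$ and $\Gamma_0$ without further crossings. It remains to show
that
\begin{equation}\label{eq:M}
  \frac1{4\pi^2}\oint_{\Gamma_\pm}\oint_{\Gamma_0}
  \frac{e^{F(z)-F(w)}}{(z-w)^2}\,dw\,dz=\pm M_\pm .
\end{equation}

For $w\in\Gamma_0$, the number $e^{-F(w)}$ is the probability that $w$ lies
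on the subarc through $a$ with endpoints $w(S')$ and $\overline{w(S')}$.
The same holds for $e^{F(z)+J_\pm}$ on $\Gamma_\pm$, with endpoints
$z_\pm(S)$ and $\overline{z_\pm(S)}$. Over two such subarcs,
\[
  \int_z^{\bar z}\int_{\bar w}^w\frac{dw'\,dz'}{(z'-w')^2}
  =\int_z^{\bar z}\Big(\frac1{z'-w}-\frac1{z'-\bar w}\Big)dz'=2G(z,w),
\]
the integral being real by symmetry. The contours $\Gamma_+$ and
$\Gamma_0$ cross the real axis at $b_+$ and $a$ in opposite directions,
while $\Gamma_-$ and $\Gamma_0$ cross it at $b_-$ and $a$ in the same
direction. Fubini's theorem now gives \eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(a)]
We use the cubic change of variables of \citet{CFU57}, but on all of
$\HH$. Let $g(\zeta)=\zeta^3/3-t\zeta$, so that $g(\mp\sqrt t)=\pm J/2$.
For $\zeta=u+iv$,
\begin{equation}\label{eq:g}
  g(\zeta)=u\,(u^2/3-v^2-t)+iv\,(u^2-v^2/3-t).
\end{equation}
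In $\HH$, then, $g$ is real on two arcs of a hyperbola, starting at
$-\sqrt t$ and $\sqrt t$. Parametrize them by $g(\hat w(s))=J/2+s$ and
$g(\hat z(s))=-J/2-s$. They cut $\HH$ into three regions, on which $\Im g$
has the signs $+,-,+$. Each region is mapped by $g$ conformally onto a
half-plane, and homeomorphically up to the boundary.

Suppose $k=0$. By Lemma~\ref{lem:arcs}, $L$ also cuts $\HH$ into three
regions, on which $\Im F$ has the signs $+,-,+$. On each of them define
\begin{equation}\label{eq:zeta}
  \zeta=g^{-1}(F+J/2),
\end{equation}
using the inverse of $g$ on the corresponding region. From either side of
$L$, the map $\zeta$ tends to $\hat w(s)$ at $w(s)$ and to $\hat z(s)$ at
$z_+(s)$. So it extends continuously, hence holomorphically, to a map
$\HH\to\HH$. By Lemma~\ref{lem:mean} and \eqref{eq:SP},
\begin{equation}\label{eq:compare}
  \E\,T(x)\le\frac{e^{-J}}{2\pi^2}\,\E\,G\big(\hat z(S),\hat w(S')\big).
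\end{equation}

The Airy function has the representations
\[
  \Ai(s)=\frac1{2\pi i}\int e^{z^3/3-sz}\,dz
        =\frac1{2\pi i}\int e^{-w^3/3+sw}\,dw,
\]
taken upward along the right and left branches of the hyperbola
respectively. Therefore
\[
  \int_t^\infty K_A(s,s)\,ds=\int_t^\infty(s-t)\Ai^2(s)\,ds
  =-\frac1{4\pi^2}\iint\frac{e^{g(z)-g(w)}}{(z-w)^2}\,dw\,dz .
\]
The calculation that gave \eqref{eq:M} shows that this equals the right
side of \eqref{eq:compare}.

If $k=n\wedge N$, then $\E|T(x)-k|=M_-$. The two arcs come in the opposite
order and the signs are $-,+,-$, so the same argument applies with
$g(-\zeta)$ in place of $g(\zeta)$. (When $w(s)=p^*$, the Green's function
vanishes and there is nothing to compare.) This proves \eqref{eq:outer}.
The last assertion follows from \eqref{eq:limits} on letting $x$ approach
the bulk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(b)]
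\emph{The mean.} By Lemma~\ref{lem:arcs}, $F$ has no zero in $\HH$ and is
positive only on the arc from $a$. The branch of $\arg F$ that vanishes on
this arc therefore omits $\pm2\pi$. So $|\arg F|<2\pi$, and
\[
  \zeta=iF^{1/4}
\]
maps $\HH$ into itself. It sends $w(s)$ to $is^{1/4}$, and $z_\pm(s)$ to a
point of modulus $(J_\pm+s)^{1/4}$ and argument $\pi/4$ or $3\pi/4$. Put
\[
  \psi(u)=G(ue^{i\pi/4},i)=\frac12\log\frac{u^2+\sqrt2u+1}{u^2-\sqrt2u+1}.
\]
By \eqref{eq:SP}, $2\pi^2M_\pm\le\E[\psi((S/S')^{1/4});\,S>J_\pm]$. We have
$0\le\psi\le\log(1+\sqrt2)$. Also $\Pr(S/S'>u^4)=1/(1+u^4)$, so
\[
  \E\,\psi\big((S/S')^{1/4}\big)=\int_0^\infty\frac{\psi'(u)}{1+u^4}\,du
  =\sqrt2\int_0^\infty\frac{1-u^2}{(1+u^4)^2}\,du=\frac\pi4 .
\]
Hence
\begin{equation}\label{eq:Mbound}
  0\le M_\pm\le\min\Big\{\frac1{8\pi},\ \kappa e^{-J_\pm}\Big\},
  \qquad\kappa=\frac{\log(1+\sqrt2)}{2\pi^2}<0.045 .
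\end{equation}
So $|\E\,T(x)-k|\le1/(8\pi)$ throughout the gap, which therefore holds on
average at most $1/(4\pi)$ eigenvalues.

\emph{A formula for the variance.} Let $C$ be the circle $|w|=a$. On it,
with $w=ae^{i\varphi}$,
\[
  \frac d{d\varphi}\Re f(w)=\Im w\,\Big(x-\sum_j\frac{p_j}{|p_j-w|^2}\Big).
\]
The bracket is at least its value at $w=a$, which is $-ah'(a)>0$. Thus
\begin{equation}\label{eq:circle}
  \Re F>0\quad\text{on }C\setminus\{a\}.
\end{equation}
In particular $\Gamma_-$ lies inside $C$ and $\Gamma_+$ lies outside.

For $w$ exterior to $\Gamma_\pm$, define
\[
  U_\pm(w)=\frac1{2\pi i}\oint_{\Gamma_\pm}\frac{e^{F(z)}}{z-w}\,dz .
\]
These extend to rational functions. Put $U=U_++U_-$ and
$U[w_1,w_2]=(U(w_1)-U(w_2))/(w_1-w_2)$. By \eqref{eq:M},
\[
  M_-=\frac1{2\pi i}\oint_Ce^{-F}U_-'\,dw .
\]
Regard $K$ as an operator on $L^2(x,\infty)$, so that
$\operatorname{Var}T(x)=\tr K-\tr K^2$. From \eqref{eq:kernel},
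\[
  \tr K^2=\frac1{(2\pi i)^2}\oint_{C_0}\oint_{C_0}
  e^{-F(w_1)-F(w_2)}\,U[w_1,w_2]^2\,dw_1\,dw_2 .
\]
Let $Q$ be the same integral over $C\times C$.

Suppose first that the $p_j$ are distinct, and let $r_j$ be the residue of
$e^F$ at $p_j$. Then $U(w)=\sum_jr_j/(p_j-w)$, and $U_-$ is the part with
$j\le k$. The residue of $e^{-F(w_1)}U[w_1,w_2]^2$ at $w_1=p_j$ is
$r_j/(p_j-w_2)^2$, and these sum over $j\le k$ to $U_-'(w_2)$. The residue
of $e^{-F}U_-'$ at each $p_j$ with $j\le k$ is $1$. Expanding both circles
therefore gives
\[
  \tr K^2=Q-2M_-+k .
\]
By continuity of the contour integrals, this holds for all $p_j$. With
Lemma~\ref{lem:mean} we obtain
\begin{equation}\label{eq:second}
  \E\big(T(x)-k\big)^2=M_++M_-+(M_+-M_-)^2-Q .
\end{equation}

\emph{The bound on $Q$.} For $V(ae^{i\varphi})=\sum_lc_le^{il\varphi}$ put
$\|V\|^2=\sum_l|l|\,|c_l|^2$. Parseval's identity gives Douglas's formula
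\[
  \frac1{4\pi^2}\int_C\int_C|V[w_1,w_2]|^2\,|dw_1|\,|dw_2|=\|V\|^2 .
\]
The function $U_+$ has only frequencies $l\ge0$, and $U_-$ only $l<0$. So
\eqref{eq:circle} implies $|Q|\le\|U_+\|^2+\|U_-\|^2$. As in the proof of
Lemma~\ref{lem:mean}, up to sign,
\[
  U_\pm=e^{-J_\pm}\,\E\,V_{z_\pm(S)},\qquad
  V_z(w)=\frac1{2\pi i}\log\frac{z-w}{\bar z-w}.
\]
Let $\xi$ be whichever of $z/a$ and $a/z$ has modulus less than one. Then
\[
  \|V_z\|^2=\frac1{4\pi^2}\sum_{l\ge1}\frac{|\xi^l-\bar\xi^l|^2}l
  =\frac1{2\pi^2}\log\frac{|1-\xi^2|}{1-|\xi|^2}
  =\frac{G(z,a^2/\bar z)}{2\pi^2}=\frac{\log\coth\rho_z}{2\pi^2}.
\]
Here $\rho_z$ is the hyperbolic distance from $z$ to the geodesic
$C\cap\HH$, and $a^2/\bar z$ is the reflection of $z$ in that geodesic.

The geodesic is tangent at $a$ to the arc from $a$, so \eqref{eq:circle}
gives $|\arg F|<\pi/2$ along it. Its image under $\zeta$ thus lies in the
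sector $3\pi/8<\arg\zeta<5\pi/8$. By the Schwarz--Pick lemma, $\rho_z$ for
$z=z_\pm(s)$ is at least the distance between the rays of argument $\pi/4$
and $3\pi/8$. That is,
\[
  e^{\rho_z}\ge\frac{\tan(3\pi/16)}{\tan(\pi/8)}>1.6,\qquad
  \coth\rho_z<2.3<1+\sqrt2 .
\]
Hence $\|U_\pm\|^2\le\kappa e^{-2J_\pm}$. Insert this and
\eqref{eq:Mbound} into \eqref{eq:second}. Since $2\kappa+\kappa^2<1/10$, we
get \eqref{eq:inner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}(c)]
Let $x>\mu$. By the maximum principle for bounded harmonic functions, $F$
maps the three regions used in part (a) into
\[
  \{0<\Im F<n\pi\},\qquad\{\Im F<0\},\qquad\{0<\Im F<N\pi\}.
\]
Let $F^\circ$ be the function $F$ for $W_{N'}(n',I)$, at the point above
its bulk that has the same $J$. It has just two critical points, where its
arcs begin. So it maps the boundary of each of its three regions once
around the boundary of the corresponding set above, with $n',N'$ in place
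of $n,N$. By the argument principle it is conformal onto these sets. As in
\eqref{eq:zeta}, $(F^\circ)^{-1}\circ F$ is then a holomorphic map
$\HH\to\HH$ that matches the parametrized arcs. Apply \eqref{eq:SP} and
Lemma~\ref{lem:mean}, and let $J\downarrow0$.
\end{proof}

\section{The real Wishart case}

The quantities $h$, $\mu$ and $t(x)$ keep their meaning, with $t(\mu)=0$.

\begin{thm}\label{thm:real}
Let the data be real, and let $n,N\ge1$.

\noindent(a) For every $\Sigma>0$, $x>0$ and $j\le n\wedge N$,
\begin{equation}\label{eq:product}
  \Pr(y_j>x)\le\Pr(y_1>x)^j .
\end{equation}
Moreover $\Pr(T(\mu)\ge j)\le2^{-j}$, and so $\E\,T(\mu)<1$.

\noindent(b) If $\Sigma=I$ and $x\ge\mu$, then
\[
  \E\,T(x)\le\int_{t(x)}^\infty K_1(s,s)\,ds
  \le\frac1{6\sqrt3\pi}+\frac5{36}.
\]
\end{thm}

\textit{Remarks.}
1. The constant in (b) is the limit \eqref{eq:limits}, so it is best
possible.

2. Part (b) is simplest in terms of singular values. Let
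$r_\pm=\sqrt n\pm\sqrt N$ and $\tau=\frac12(n^{-1/2}+N^{-1/2})^{1/3}$. From
$dJ/dx=b_+-a$ we find, for $x=r^2>\mu$,
\[
  \frac{dJ}{dr}=2\sqrt{(r^2-r_+^2)(1-r_-^2/r^2)}\ge2\tau^{-3/2}\sqrt{r-r_+}.
\]
Thus $t(r^2)\ge(r-r_+)/\tau$, and for all $n$, $N$ and $s\ge0$,
\begin{equation}\label{eq:sv}
  \E\,\#\{i:\sqrt{y_i}>\sqrt n+\sqrt N+\tau s\}\le\int_s^\infty K_1(u,u)\,du .
\end{equation}

\begin{proof}[Proof of (a)]
In singular value coordinates, Lebesgue measure on $N\times n$ matrices is
proportional to $\prod_is_i^{|N-n|}\prod_{i<l}(s_i^2-s_l^2)\,ds$ times Haar
measure on the singular vectors. Condition on the first $j<n\wedge N$
singular values and vectors of $X$. Let $O_1$ and $O_2$ be orthonormal
bases of the complements of the left and right vectors, and put
$Y=O_1^\top XO_2$. Its largest squared singular value is $y_{j+1}$.

Comparing the Jacobians for $X$ and $Y$ identifies the conditional law of
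$Y$. It is the Gaussian law $\nu$ with independent columns of covariance
$\Sigma'=(O_1^\top\Sigma^{-1}O_1)^{-1}$, reweighted by
\[
  H(Y)=\mathbf 1\{\|Y\|^2<y_j\}\prod_{i\le j}\det(I-Y^\top Y/y_i),
\]
where $\|\cdot\|$ is now the operator norm. On the support of $H$, each
factor is the determinant of the positive definite block matrix with
identity diagonal blocks and off-diagonal block $Y/\sqrt{y_i}$. So $H$ is
even and log-concave.

The Gaussian correlation inequality \citep{Ro14} states that
$\nu(B\cap B')\ge\nu(B)\nu(B')$ for symmetric convex sets $B,B'$. Apply it
to $\{\|Y\|^2\le x\}$ and the sets $\{H>u\}$, and integrate over $u$. The
conditional probability of $y_{j+1}\le x$ is then at least
$\nu(\|Y\|^2\le x)$. Since $\Sigma'\le O_1^\top\Sigma O_1$, the inequality of
\citet{An55} gives, for an independent copy $\tilde X$ of $X$,
\[
  \nu(\|Y\|^2\le x)\ge\Pr(\|O_1^\top\tilde XO_2\|^2\le x)\ge\Pr(y_1\le x).
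\]
Induction on $j$ proves \eqref{eq:product}.

It remains to show $\Pr(y_1>\mu)\le1/2$, for which we use a standard
comparison \citep[cf.][]{Go85,DS01}. Write $X=\Sigma^{1/2}Z$, so that
\[
  y_1=\max_{u\in\R^N,\ |v|=1}\big(2u^\top Zv-u^\top\Sigma^{-1}u\big).
\]
Let $\xi$ and $\xi'$ be independent standard Gaussian vectors. Replacing
$u^\top Zv$ by $u\cdot\xi+|u|\,v\cdot\xi'$ raises the variance of each
increment by
\[
  (|u|-|u'|)^2+2(|u||u'|-u\cdot u')(1-v\cdot v')\ge0 .
\]
Use the Sudakov--Fernique inequality for processes with equal means
\citep[Theorem 2.2.3]{AT07}, and then $2|u||\xi'|\le z|u|^2+|\xi'|^2/z$.
For $0<z<p_1$ this gives
\[
  \E\,y_1\le\E\big[|\xi'|^2/z+\xi^\top(\Sigma^{-1}-z)^{-1}\xi\big]=h(z).
\]
So $\E\,y_1\le\mu$. The median of a convex function of a Gaussian vector is
at most its mean \citep{Kw94}, and the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
Both sides are symmetric in $n$ and $N$ and continuous in $x$, so assume
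$n\le N$ and $x>\mu$.

\emph{Reduction to parity.} Let $T$ and $T'$ be the counts above $x$ for
independent real white matrices with parameters $(n,N)$ and $(n+1,N+1)$.
Let $\theta$ and $\theta'$ be the probabilities that they are odd.
\citet{FR01} showed that the even-numbered points in the union of the two
nonzero spectra are distributed as the complex white spectrum with
parameters $(n,N)$; see also \citet[eq.~(3.16)]{Fo09}. If $T^{\mathbb C}$ is
the count for the latter, it follows that
\[
  \E\,T+\E\,T'=2\,\E\,T^{\mathbb C}+\theta+\theta'-2\theta\theta' .
\]
The two real matrices can also be coupled so that one data matrix is a
submatrix of the other. Then $T'\ge T$, whence
$\E\,T'-\E\,T\ge|\theta'-\theta|$. Subtracting, with
$\theta_0=\theta\wedge\theta'$,
\[
  \E\,T\le\E\,T^{\mathbb C}+\theta_0(1-\theta_0).
\]
Put $\alpha=\frac12\int_t^\infty\Ai\le\frac16$. The integral of $K_1-K_A$
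over $(t,\infty)$ is $\alpha(1-\alpha)$. By Theorem~\ref{thm:complex}(a), it
suffices to prove $\theta\le\alpha$.

\emph{The position of the contour.} Write $b=b_+$, $m=(a+b)/2$ and
$c=(f(a)+f(b))/2$. The equation $h=x$ is now quadratic, and
\[
  ab=\frac nx,\qquad(1-a)(1-b)=\frac Nx,\qquad
  m=\frac12-\frac{N-n}{2x},\qquad\frac{dc}{dx}=-m .
\]
With $\delta=v^2+(b-a)^2/4$,
\[
  \Re f(m+iv)-c=\frac n2\log\Big(1+\frac{x\delta}n\Big)
               -\frac N2\log\Big(1+\frac{x\delta}N\Big)\le0 .
\]
Since $\Re f>c$ on $\Gamma_0$, this contour lies in $\Re z<m$.

The map \eqref{eq:zeta} satisfies $g(\zeta)=f-c$. It sends the half-line
$\Re z=m$ to points right of the arc $\hat w$ at which $\Re g\le0$. By
\eqref{eq:g}, such points have $\Re\zeta\ge0$. So the bounded harmonic
function $\arg\zeta(z)-\arg(z-m)$ has nonpositive upper limits on both sides
of the quadrant $\{z\in\HH:\Re z<m\}$. It is therefore nonpositive inside,
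and
\begin{equation}\label{eq:angle}
  \arg\hat w(s)\le\arg(w(s)-m).
\end{equation}

For the functions $\phi$ used below, which are holomorphic in $\Re w<m$ and
real on the axis, the argument of Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:single}
  \frac1{2\pi i}\oint_{C_0}e^{c-f}\phi'\,dw
  =\frac{e^{-J/2}}\pi\,\E\Im\phi(w(S)).
\end{equation}
By \eqref{eq:angle}, and the analogue of \eqref{eq:single} for $g$,
\begin{equation}\label{eq:Pi}
\begin{split}
  \Pi(x):=\frac1{2\pi i}\oint_{C_0}\frac{e^{c-f(w)}}{m-w}\,dw
  &=\frac{e^{-J/2}}\pi\,\E\big[\pi-\arg(w(S)-m)\big]\\
  &\le\frac1{2\pi i}\int\frac{e^{-g(w)}}{-w}\,dw=2\alpha .
\end{split}
\end{equation}
Differentiate $\Pi$, and use $m'\ge0$ and \eqref{eq:single} with
$\phi=w+m'/(m-w)$:
\begin{equation}\label{eq:dPi}
  -\Pi'(x)=\frac1{2\pi i}\oint_{C_0}e^{c-f}\Big(1+\frac{m'}{(m-w)^2}\Big)dw
  \ge\frac{e^{-J/2}}\pi\,\E\Im w(S).
\end{equation}

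\emph{The signed density.} We have $\theta(x)=\sum_j(-1)^{j-1}\Pr(y_j>x)$,
the alternating sum familiar from the tube method \citep{KT01}. The ordered
$y_i$ have density \citep[Corollary 3.2.19]{Mu82}
\[
  \frac{\pi^{n/2}2^{-nN/2}}{\prod_{i=1}^n\Gamma(\frac i2)\Gamma(\frac{N-n+i}2)}
  \prod_iy_i^{(N-n-1)/2}e^{-y_i/2}\prod_{i<l}|y_i-y_l| .
\]
When one eigenvalue is set equal to $x$, the alternating signs remove the
absolute values from the factors $|x-y_l|$. Thus
\[
  -\theta'_x=\frac{\sqrt\pi\,2^{(1-n-N)/2}}{\Gamma(\frac n2)\Gamma(\frac N2)}\,
  x^{(N-n-1)/2}e^{-x/2}\,\E\det(x-A'),
\]
where $\theta'_x=d\theta/dx$ and $A'\sim W_{n-1}(N-1,I)$. By the
Cauchy--Binet formula,
\[
  \E\det(x-A')=\sum_j(-1)^j\tbinom{n-1}j\tbinom{N-1}j\,j!\,x^{n-1-j}
  =\frac{(n-1)!}{2\pi i}\oint_{C_0}\frac{e^{-f(w)}}{1-w}\,dw .
\]
Now $e^c=(n/x)^{n/2}(N/x)^{-N/2}e^{-xm}$, so the duplication formula gives
\[
  -\theta'_x=\frac B{\sqrt x}\cdot\frac1{2\pi i}\oint_{C_0}\frac{e^{c-f}}{1-w}\,dw,
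  \qquad
  B=\frac1{\sqrt2}\,\frac{\Gamma(\frac{n+1}2)}{(\frac n{2e})^{n/2}}\,
    \frac{(\frac N{2e})^{N/2}}{\Gamma(\frac N2)} .
\]
The Stirling bounds $\Gamma(y+\frac12)\le\sqrt{2\pi}(y/e)^y$ and
$\Gamma(y)\ge\sqrt{2\pi/y}\,(y/e)^y$ yield $B\le\sqrt N/2$. Also
$\sqrt{N/x}=\sqrt{(1-a)(1-b)}\le1-m$. Finally, $-\arg(1-w)\le\Im w/(1-m)$
for $w\in\HH$ with $\Re w<m$. So \eqref{eq:single} with $\phi=-\log(1-w)$,
together with \eqref{eq:dPi}, gives $-\theta'_x\le-\Pi'/2$. Both $\theta$ and
$\Pi$ vanish at infinity. Hence $\theta\le\Pi/2\le\alpha$ by \eqref{eq:Pi}.
\end{proof}

\section{Application to covariance estimation}\label{sec:appl}

In the real spiked model of \citet{DGJ18}, $\Sigma$ has $r$ eigenvalues
larger than one and the rest equal to one. Put $\gamma=N/n$ and
$\lambda_j=y_j/n$. A shrinkage estimator replaces $\lambda_j$ by
$\eta(\lambda_j)$, where $\eta$ is nondecreasing and equals one up to
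$(1+\sqrt\gamma)^2$. As \citet{J18} explains, the cost of not knowing $r$ is
controlled by $\sum_{j>r}[\eta(\lambda_j)-1]^q$.

By interlacing, $y_{r+i}$ is stochastically at most the $i$th eigenvalue of
$W_N(n,I)$. So \eqref{eq:sv} gives, for $q>0$,
\[
  \E\sum_{j>r}[\eta(\lambda_j)-1]^q\le\int_0^\infty
  \Big[\eta\big((1+\sqrt\gamma+\tau s/\sqrt n)^2\big)-1\Big]^qK_1(s,s)\,ds .
\]
This holds for all $n$, $N$ and $r$, and $\eta$ may be discontinuous. In the
same way, the rank estimate $\hat r=\#\{j:\lambda_j>(1+\sqrt\gamma)^2\}$
always satisfies $\E(\hat r-r)_+<0.17$.

Suppose instead that $\Sigma$ is a known noise covariance $\Sigma_0$ plus a
nonnegative matrix of rank $r$, and let $\hat r$ count the eigenvalues above
the bulk of $\Sigma_0$. The data matrix is a perturbation of pure noise of
rank at most $r$. Hence, for every $\Sigma_0$, the overshoot $\E(\hat r-r)_+$
is less than one for real data and less than $0.031$ for complex data.

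\section{Final Remarks}

Three questions remain open. First, we expect Theorem~\ref{thm:real}(b) to
hold for every $\Sigma$, so that $0.170$ would replace $1$ in part (a), and
we expect uniform bounds in the other gaps for real data. Our proof uses a
superposition identity that is available only for $\Sigma=I$.

Second, we do not know the best constant for an inner gap. Two regular edges
contribute $1/(3\sqrt3\pi)\approx0.061$ in the limit, against our bound
$1/(4\pi)\approx0.080$. The quartic map behind that bound corresponds to a
gap at the moment of closing.

Third, all the arguments use Gaussian data. It would be interesting to know
for which other distributions the mean number of eigenvalues in a gap is
bounded uniformly in $n$, $N$ and $\Sigma$.

\end{document}
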